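# APPROXIMATE FIXED POINTS OF NEARLY NONEXPANSIVE MAPPINGS AND THE SZLENK INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a self-mapping of a closed convex set of diameter at most $4^na$ in a real Banach space $X$, and let $T$ be nonexpansive up to an additive error $a$. We prove that $\inf\|x-Tx\|\le(3+30\beta_X(n))a$, where $\beta_X(n)$ measures sums of $n$ successively weakly small vectors of the unit ball. We also prove that $X$ has summable Szlenk index if and only if, in every equivalent norm, this infimum is bounded by $Ka$, with $K$ independent of the set and the mapping and at most proportional to the distortion of the norm. The condition on the distortion can be dropped for spaces with no $\ell_1$ spreading model and for subspaces of spaces with an unconditional basis.

**Keywords.** Nearly nonexpansive mapping; Minimal displacement; Summable Szlenk index; Renorming.

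## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Banach space $X$. We say that $T:C\to C$ has *defect* $a>0$ if
$$\|Tx-Ty\|\le\|x-y\|+a,\quad\forall x,y\in C.\tag{1.1}$$
No continuity is assumed. A sequence of mappings with defects $a_n\to0$ is a sequence of nearly nonexpansive mappings in the sense of Wong, Sahu and Yao [19]. Such sequences arise from inexact evaluation of nonexpansive mappings and from powers of asymptotically nonexpansive ones.

Sahu, Kang and Sagar [16] and, in 2020, Tuyen, Quy and Trang [18] solved variational inequalities over the common fixed points of such sequences in Hilbert spaces. These works assume that exact fixed points exist, which (1.1) does not guarantee. What does (1.1) itself imply about the *minimal displacement*
$$d(T)=\inf_{x\in C}\|x-Tx\|\,?$$

For Lipschitzian mappings the basic estimate dates from 1973.

**Theorem 1.1** (Goebel [8]). *If $C$ is bounded and $T:C\to C$ is $k$-Lipschitzian with $k\ge1$, then $d(T)\le(1-1/k)\operatorname{diam}C$.*

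In 1985, Lin and Sternfeld [11] showed that every noncompact closed convex set carries a Lipschitzian self-mapping with $d(T)>0$. Barroso, Bedoya and da Silva [2] recently treated other moduli of continuity. Diakonikolas [5] studied Halpern iterations for expansive mappings, and Bravo, Cominetti and Lee [3] gave one that reaches Goebel's bound in the limit. In finite dimensions, (1.1) gives $d(T)=O(a)$ by arguments going back to Klee [9]. Phu [14] obtained precise finite-dimensional bounds for contractions with an additive error.

**Remark 1.1.** Suppose $a<D=\operatorname{diam}C<\infty$. Iterating $(1-\lambda)u+\lambda T$ and optimizing $\lambda$ gives $d(T)\le2\sqrt{aD}$. Neither this argument nor Theorem 1.1 distinguishes one Banach space from another.

Let $\Delta_X(t)$ be the supremum of $d(T)/a$ over all $C$, $T$ and $a$ as in (1.1) with $\operatorname{diam}C\le ta$. Put $\Delta_X(\infty)=\sup_t\Delta_X(t)$, and call $X$ *displacement stable* if this number is finite. We relate these quantities to the linear isomorphic invariant $\beta_X(n)$ defined in (2.1), which is bounded exactly when $X$ has summable Szlenk index. Our results are as follows.

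i) Every Banach space satisfies $\Delta_X(4^n)\le3+30\beta_X(n)$ (Theorem 3.1).

ii) This order is attained in an equivalent norm whenever the sums of an unconditional basic sequence of $X$ grow like $\beta_X$ (Theorem 3.2).

iii) An arbitrary Banach space $X$ has summable Szlenk index if and only if there is $K$ with $\Delta_Y(\infty)\le Kd_{BM}(X,Y)$ for every $Y$ isomorphic to $X$, where $d_{BM}$ is the Banach–Mazur distance. If $X$ has no $\ell_1$ spreading model, or has one generated by an unconditional basic sequence, it is enough that every such $Y$ be displacement stable (Theorem 3.3).

In particular, $c_0$ and Tsirelson's original reflexive space are displacement stable in all equivalent norms. Section 4 contains applications to escape rates and to sequences of nearly nonexpansive mappings. Section 5 works out examples.

## 2. Preliminaries

Write $B_X$ for the closed unit ball of $X$. With $W$ ranging over the weak neighbourhoods of $0$, define
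$$N_0(x)=\|x\|,\qquad N_{k+1}(x)=\inf_W\sup_{u\in W\cap B_X}N_k(x+u),\qquad\beta_X(n)=N_n(0).\tag{2.1}$$
Thus $\beta_X(n)$ is the value of an $n$-round game. In each round one player names $W_j$ and the other answers with $u_j\in W_j\cap B_X$, trying to make $\|u_1+\dots+u_n\|$ large.

It is known that $\sup_n\beta_X(n)<\infty$ if and only if $X$ has summable Szlenk index in the sense of [7]; see [4]. We use this fact only as terminology. All proofs work with (2.1).

**Lemma 2.1.**

a) *Each $N_k$ is convex and $1$-Lipschitzian, and $\beta_X(n)\le n$.*

b) *Given $k$, a compact set $E\subset X$ and $\varepsilon>0$, there is $W$ such that $N_k(x+u)\le N_{k+1}(x)+\varepsilon$ for all $x\in E$ and $u\in W\cap B_X$.*

c) *If $Y$ is isomorphic to $X$, then $\beta_Y(n)\le d_{BM}(X,Y)\beta_X(n)$.*

*Proof.* By induction, the suprema in (2.1) are convex $1$-Lipschitzian functions of $x$, bounded by $N_k+1$. They decrease to $N_{k+1}$ as $W$ shrinks, hence uniformly on compact sets. This proves a) and b). If $\|\cdot\|\le\|\cdot\|_Y\le L\|\cdot\|$, induction gives $N_k^Y\le LN_k$, which proves c). □

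A *null ultrafilter* is an ultrafilter on a bounded subset of $X$ that converges weakly to $0$. For a list $\mathcal U=(\mathcal U_1,\dots,\mathcal U_m)$ of these, put
$$\lim\nolimits_{\mathcal U}=\lim_{u_1,\mathcal U_1}\cdots\lim_{u_m,\mathcal U_m}.$$
This is the limit along the product ultrafilter. We shall use the following *deletion principle*: if $f$ is convex and Lipschitzian, then $\lim_{\mathcal U}f(x+\sum t_ju_j)$ does not increase when a term $t_ju_j$ is deleted. Indeed, the limits in the later variables define a convex Lipschitzian function, which is weakly lower semicontinuous.

The next lemma is an ultrafilter form of a theorem of Freeman, Odell, Sari and Zheng [6].

**Lemma 2.2.** *If $\beta_X$ is unbounded, then for every $L>0$ there is a finite list $\mathcal U$ of null ultrafilters on the unit sphere with $\lim_{\mathcal U}\|\sum u_j\|>L$.*

*Proof.* Suppose all these limits are at most $L$. By deletion and convexity, the bound persists with coefficients in $[0,1]$. By normalization, it therefore holds for null ultrafilters on $B_X$.

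Fix $k$ and $x_1,\dots,x_m\in X$. By (2.1), there are null ultrafilters $\mathcal V_j$ on $B_X$ with $\lim_{u,\mathcal V_j}N_k(x_j+u)\ge N_{k+1}(x_j)$. Along their product, $v=\sum u_j$ tends weakly to $0$ and $\lim\|v\|\le L$. By deletion, $\lim N_k(x_j+v)\ge N_{k+1}(x_j)$ for every $j$. Hence the sets
$$\{v\in W:\ \|v\|\le L+1,\ \ N_k(x+v)\ge N_{k+1}(x)-\varepsilon\ \text{ for all }x\in F\},$$
with $F$ finite and $\varepsilon>0$, form a filter base. An ultrafilter $\mathcal Z_k$ refining it is null and satisfies $\lim_{v,\mathcal Z_k}N_k(x+v)\ge N_{k+1}(x)$ for all $x$. The list $(\mathcal Z_{n-1},\dots,\mathcal Z_0)$ now gives $\beta_X(n)\le L(L+1)$ for every $n$, a contradiction. □

Let $c_{00}$ be the space of finitely supported sequences, with unit vectors $e_i$, coordinate projections $P_S$, and indicator vectors $1_S$. Once linearly independent vectors $e_i\in X$ have been chosen, we identify $z\in c_{00}$ with $\sum z(i)e_i$.

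Fix $\lambda:\mathbb N\to\mathbb N$ with $\lambda(i)\le i$, taking each value infinitely often. Call a finite set $S$ *short* if $\#S\le\min S$ and $\lambda(i)\le\min S$ for all $i\in S$. Singletons and subsets of short sets are short. We need a variant of Odell's Schreier unconditionality [13].

**Lemma 2.3.** *Let $\mathcal U_1,\mathcal U_2,\dots$ be null ultrafilters on the unit sphere. There are linearly independent unit vectors $e_i\in X$ such that, for every short $S=\{i_1<\dots<i_m\}$ and every $z\in c_{00}$, we have $\|P_Sz\|\le3\|z\|$ and*
$$\Big|\,\|P_Sz\|-\lim\nolimits_{(\mathcal U_{\lambda(i_1)},\dots,\mathcal U_{\lambda(i_m)})}\big\|\sum\nolimits_jz(i_j)u_j\big\|\,\Big|\le2^{-i_1-3}\|z\|_\infty.\tag{2.2}$$

*Proof.* Let $\mathcal F_i$ consist of the functions $x\mapsto\lim\|x+\sum t_ju_j\|$, where $|t_j|\le1$ and the limit is along a list of at most $i$ ultrafilters taken from $\mathcal U_1,\dots,\mathcal U_i$. Repetitions and the empty list are allowed. These functions are $1$-Lipschitzian, and the family is totally bounded in the uniform metric. So we can choose unit vectors $e_i$ successively with
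$$\big|f(x+te_i)-\lim_{u,\mathcal U_{\lambda(i)}}f(x+tu)\big|\le2^{-i-4}$$
whenever $f\in\mathcal F_i$, $x=\sum_{k<i}t_ke_k$ and $|t|,|t_k|\le1$.

Let $\|z\|_\infty\le1$. For $i\ge i_1-1$, let $f_i$ be the function formed from the ultrafilters and coefficients belonging to $S\cap(i,\infty)$. Put $A_i=f_i(\sum_{k\le i}z(k)e_k)$, so that $A_i=\|z\|$ for large $i$. For $i\ge i_1$ we have $|A_i-A_{i-1}|\le2^{-i-4}$ if $i\in S$. If $i\notin S$, deletion gives $A_i\ge A_{i-1}-2^{-i-4}$. Applied to $P_Sz$, for which $A_i=A_{i-1}$ off $S$, this proves (2.2).

For general $z$, put $f=f_{i_1-1}$. We have $f(y)\ge\max\{\|y\|,f(0)-\|y\|\}\ge f(0)/2$ for every $y$, so $\|z\|\ge f(0)/2-1/16$. If $\|z\|_\infty=1$, a suitable singleton $S$ gives $\|z\|\ge7/16$. For any short $S$ we then get
$$\|P_Sz\|\le f(0)+\tfrac1{16}\le2\|z\|+\tfrac3{16}\le3\|z\|.\qquad\square$$

A bounded sequence $(x_i)$ *generates an $\ell_1$ spreading model* if, for some $\theta>0$, we have $\|\sum_{i\in S}t_ix_i\|\ge\theta\sum_{i\in S}|t_i|$ whenever $\#S\le\min S$.

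**Lemma 2.4** (Argyros, Mercourakis and Tsarpalias [1]). *Let $t,\varepsilon>0$. Every normalized weakly null sequence has a subsequence $(e_i)$ with the following property. If $F$ is finite and some $f\in B_{X^*}$ satisfies $f(e_i)>t$ on $F$, then some $g\in B_{X^*}$ satisfies $g(e_i)\ge t/2$ on $F$ and $\sum_{i\notin F}|g(e_i)|\le\varepsilon$.*

**Lemma 2.5** (Michael [12]). *A lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.*

For an infinite $J\subset\mathbb N$, let $\Sigma(J)=\{c\in c_{00}:\operatorname{supp}c\subset J,\ \|c\|_1\le1\}$. The following construction uses the cone of Lin and Sternfeld [11]. We include a proof because two different norms occur.

**Lemma 2.6.** *There is an absolute constant $\Lambda$ such that each infinite $J$ admits a mapping $G_J:\Sigma(\mathbb N)\to\Sigma(J)$ with*
$$\|G_Jc-G_Jc'\|_1\le\Lambda\|c-c'\|_\infty,\qquad\|P_J(G_Jc-c)\|_\infty\ge\tfrac1{64}.$$

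*Proof.* By restricting to $J$ and relabelling, we may assume $J=\mathbb N$. Let $\gamma$ be the piecewise affine curve with $\gamma(i)=e_i$, extended by $\gamma(t)=e_1$ for $t\le1$. Put $\Theta=\{s\gamma(t):0\le s\le1,\ t\ge1\}$ and
$$(\pi c)(i)=\Big(|c(i)|-\max_{|j-i|\ge2}|c(j)|\Big)_+.$$
The support of $\pi c$ lies in a pair of consecutive integers. Hence $\pi$ retracts $\Sigma(\mathbb N)$ onto $\Theta$, and $\|\pi c-\pi c'\|_1\le8\|c-c'\|_\infty$.

For $c=s\gamma(t)\in\Theta$, define
$$g(c)=\begin{cases}\pi\big((1-2s)e_1+2s\gamma(t-2)\big),&s\le1/2,\\ \gamma(t+8s-6),&s\ge1/2.\end{cases}$$
The first formula is Lipschitzian, since $s=\|c\|_1$ and $s\gamma(t-2)$ is the image of $c$ under the linear map $e_i\mapsto e_{\max\{i-2,1\}}$. The second is Lipschitzian, since $\|\gamma(t)-\gamma(t')\|_1$ lies between $\min\{1,|t-t'|\}$ and twice that number for $t,t'\ge1$. The formulas agree at $s=1/2$. Passing radially through this level shows that $g:\Theta\to\Theta$ is Lipschitzian.

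We claim $\|g(c)-c\|_1\ge1/8$.

- If $1/2\le s\le7/8$, the distance is at least $1-s$.
- If $s\ge7/8$, then $\|g(c)-\gamma(t)\|_1\ge1$, so the distance is at least $7/8$.
- If $s\le1/2$ and $t\le3$, then $g(c)=e_1$.
- If $s\le1/2$ and $t\ge3$, then $c$ and $g(c)$ have disjoint supports and $g(c)(1)\ge1-4s$. The distance is at least $\max\{s,1-4s\}$.

Take $G_{\mathbb N}=g\circ\pi$. Then $8\|G_{\mathbb N}c-c\|_\infty\ge\|g(\pi c)-\pi c\|_1\ge1/8$. □

**Remark 2.1.** Two reductions will be used for the lower bounds.

i) A norm on a linear subspace $E$ with $\|\cdot\|\le\|\cdot\|_Y\le L\|\cdot\|$ extends to $X$ with the same bounds, by the formula $\inf_{z\in E}(\|z\|_Y+L\|x-z\|)$.

ii) If $T$ has defect $4$ on a convex, possibly nonclosed, set $C\subset Y$ of diameter at most $5t$, then $\Delta_Y(t)\ge d(T)/5$. To see this, compose $T$ with a mapping $\overline C\to C$ that moves points by at most $\varepsilon\le1/2$, and let $\varepsilon\to0$.

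## 3. Main results

Call a multivalued mapping $\Phi$ on $C$ *$b$-admissible* if its values are nonempty closed convex subsets of $C$, it is Lipschitzian for the Hausdorff distance, and
$$\|y-y'\|\le\|x-x'\|+b\quad\text{for all }y\in\Phi x,\ y'\in\Phi x'.\tag{3.1}$$
In particular, its values have diameter at most $b$. The mappings below take the place of the resolvents of $I-T$ with parameters $2^j$.

**Proposition 3.1.** *Let $C$ be bounded and let $T:C\to C$ have defect $a$. There are $(5\cdot2^j-1)a$-admissible mappings $\Phi_j$, $j\ge0$, such that $\|y-Tx\|\le2a$ for $y\in\Phi_0x$ and, for $j\ge1$,*
$$z\in\Phi_jx,\quad y\in\Phi_{j-1}z\quad\Longrightarrow\quad\tfrac13x+\tfrac23y\in\Phi_jx.\tag{3.2}$$

*Proof.* Put
$$\omega(x,y)=\sup_{v\in C}\big(\|y-Tv\|-\|x-v\|\big),\qquad\Phi_0x=\{y\in C:\omega(x,y)\le2a\}.$$
The function $\omega$ is convex in $y$ and $1$-Lipschitzian in each variable. Also $\omega(x,Tx)\le a$ and $\omega(x,y)\ge\|y-Tx\|$.

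Let $r=\|x-x'\|$ and $y\in\Phi_0x$. Then $\|y-Tx'\|\le r+2a$, which gives (3.1) with $b=4a$. For $t=r/(r+a)$, the point $y'=(1-t)y+tTx'$ satisfies
$$\omega(x',y')\le(1-t)(2a+r)+ta=2a,\qquad\|y-y'\|\le t(r+2a)\le2r.$$
Thus $\Phi_0$ is $4a$-admissible.

Suppose $\Phi_{j-1}$ is $b$-admissible. Define $\Psi_0x=C$ and
$$\Psi_{i+1}x=\overline{\operatorname{conv}}\{\tfrac13x+\tfrac23y:\ y\in\Phi_{j-1}z,\ z\in\Psi_ix\}.$$
By induction, $\Psi_{i+1}x\subset\Psi_ix$ and each $\Psi_i$ is Hausdorff Lipschitzian. Let $r_i$ be the supremum of the distances between points of $\Psi_ix$ and points of $\Psi_ix'$. Then $r_{i+1}\le\frac13\|x-x'\|+\frac23(r_i+b)$, so
$$r_i\le\|x-x'\|+2b+(2/3)^i\operatorname{diam}C.$$
For large $i$, the mapping $\Phi_j=\Psi_i$ is $(2b+a)$-admissible. It satisfies (3.2) because $\Psi_{i+1}x\subset\Psi_ix$. □

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $T:C\to C$ have defect $a$. If $n\ge1$ and $\operatorname{diam}C\le4^na$, then*
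$$d(T)\le\big(3+30\beta_X(n)\big)a.$$

*Proof.* Put $m=2n$ and fix $x_{m+1}\in C$. A *chain* is a sequence $x_m,\dots,x_0$ with $x_j\in\Phi_jx_{j+1}$ for every $j$.

*Step 1. Decomposition of the displacement.* For a chain and $1\le j\le m$, put
$$y_j=\tfrac13x_{j+1}+\tfrac23x_{j-1},\qquad u_j=\frac{y_j-x_j}{5\cdot2^ja}.$$
By (3.2), both $x_j$ and $y_j$ belong to $\Phi_jx_{j+1}$, so $u_j\in B_X$. The vectors $w_j=2^{-j}(x_j-x_{j+1})$ satisfy
$$w_{j-1}-w_j=15a\,u_j,\qquad\|w_m\|\le a,\qquad\|(Tx_1-x_1)-w_0\|\le2a.$$
Let $\sigma_j=u_j+u_{j+2}+\cdots$, with $\sigma_{m+1}=\sigma_{m+2}=0$. Then
$$\|Tx_1-x_1\|\le3a+15a(\|\sigma_1\|+\|\sigma_2\|).\tag{3.3}$$
The reason for separating odd and even indices is that $\sigma_{j+2}$ is a linear function of $x_{j+1},\dots,x_{m+1}$ alone. It does not involve $x_j$.

*Step 2. A finite-dimensional family of chains.* Fix $\varepsilon>0$ and put $E_{m+1}=\{x_{m+1}\}$. We proceed through $j=m,\dots,1$. Suppose that the compact sets $E_{j+1},\dots,E_{m+1}\subset C$ have been defined. When $x_i\in E_i$ for all $i>j$, the vector $\sigma_{j+2}$ stays in a compact set $H_j$.

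Let $k=\lceil j/2\rceil$. By Lemma 2.1 b), there is a bounded linear operator $F_j$ from $X$ to a finite-dimensional Euclidean space such that
$$N_{k-1}(\sigma+u)\le N_k(\sigma)+\varepsilon\quad\text{if }\sigma\in H_j,\ u\in B_X,\ |F_ju|\le\frac1{5\cdot2^ja}.\tag{3.4}$$
The function $\mu_j(x,\xi)=\operatorname{dist}(\xi,F_j(\Phi_jx))$ is continuous. The sets$$\{y\in\Phi_jx:\ |F_jy-\xi|<\mu_j(x,\xi)+1\}$$
are nonempty and convex. They depend lower semicontinuously on $(x,\xi)$, because $\Phi_j$ is Hausdorff continuous and the inequality is strict. Applying Lemma 2.5 to their closures, we get a continuous $g_j$ with
$$g_j(x,\xi)\in\Phi_jx,\qquad|F_jg_j(x,\xi)-\xi|\le\mu_j(x,\xi)+1.\tag{3.5}$$
The set $Q_j=\overline{F_j(C)}$ is compact and convex. Put $E_j=g_j(E_{j+1}\times Q_j)$, which is compact.

Finally, let $g_0$ be a continuous selection of $\Phi_0$.

*Step 3. Choice of the chain.* Each $\xi\in Q_1\times\dots\times Q_m$ determines a chain by
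$$x_j=g_j(x_{j+1},\xi_j)\in E_j\quad(j=m,\dots,1),\qquad x_0=g_0(x_1).$$
The mapping $\xi\mapsto(F_1y_1,\dots,F_my_m)$ is a continuous self-mapping of this product. By Brouwer's theorem it has a fixed point. There we have $\xi_j=F_jy_j\in F_j(\Phi_jx_{j+1})$, so $\mu_j(x_{j+1},\xi_j)=0$. Thus (3.5) gives $|F_j(y_j-x_j)|\le1$, and (3.4) yields
$$N_{\lceil j/2\rceil-1}(\sigma_j)\le N_{\lceil j/2\rceil}(\sigma_{j+2})+\varepsilon,\qquad1\le j\le m.$$
Telescoping over each parity gives $\|\sigma_1\|,\|\sigma_2\|\le N_n(0)+n\varepsilon$. Insert this into (3.3) and let $\varepsilon\to0$. □

We turn to lower bounds. A *triangular system* with parameters $(m,R)$ consists of disjoint infinite sets $\Gamma_1,\dots,\Gamma_m\subset\mathbb N$, called blocks, and mappings $G_k:\prod_j\Sigma(\Gamma_j)\to\Sigma(\Gamma_k)$ such that
$$\|G_k(c)-G_k(c')\|_1\le\Lambda\|c_k-c_k'\|_\infty+R\sum_{j<k}\|c_j-c_j'\|_\infty.\tag{3.6}$$
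Put $r_k(c)=G_k(c)-c_k$. An index $i\in\Gamma_k$ is *active* at $c$ if $|r_k(c)(i)|\ge1/64$. For example, the *product system* $G_k(c)=G_{\Gamma_k}c_k$ has $R=0$ and always has an active index in every block.

**Proposition 3.2.** *Let $\|\cdot\|_0$ be a norm on $c_{00}$ with $\|e_i\|_0=1$ and $\|P_Sz\|_0\le\|z\|_0$ for all $i,S,z$. Given a triangular system, put $\rho=4+2R$, $z_k=P_{\Gamma_k}z$, and*
$$p(z)=\max_{k\le m}\big(\|z_1+\dots+z_k\|_0+\|z_k\|_0\big).$$
*The convex set $C=\{\sum_k\rho^{m-k}c_k:c_k\in\Sigma(\Gamma_k)\}$ has $\ell_1$-diameter at most $\rho^m$. It admits a self-mapping $T$ such that, for all $x,x'\in C$:*

i) $p(Tx-Tx')\le p(x-x')+3$;

ii) $\|Tx-x\|_1\le m/2$;

iii) *$\|Tx-x\|_0\ge\kappa\|1_S\|_0$ whenever $S$ consists of indices active at the point $c$ representing $x$.*

*Here $\kappa>0$ is an absolute constant.*

*Proof.* The assumptions give $\|z\|_\infty\le\|z\|_0\le\|z\|_1$. By convexity, multiplying coordinates by numbers in $[-1,1]$ at most doubles $\|z\|_0$. The diameter is at most $2\sum_k\rho^{m-k}\le\rho^m$.

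Let $\tau=1/(4(\Lambda+2))$ and define
$$Tx=x+\tau\sum_kr_k(c).$$
This replaces $c_k$ by $c_k+\tau\rho^{k-m}r_k(c)$, a convex combination of $c_k$ and $G_k(c)$. Hence $T(C)\subset C$. Statement ii) holds because $\|r_k\|_1\le2$, and iii) holds with $\kappa=\tau/128$.

For i), put $z=Tx-Tx'$ and let $k$ attain the maximum in $p(z)$. Comparing with an index $j<k$ gives
$$\|z_j\|_0\le\|z_k\|_0+\sum_{j<i\le k}\|z_i\|_0.$$
By downward induction, $\|z_j\|_0\le2^{k-j}\|z_k\|_0$. Put $q=2/\rho\le1/2$. Since $\|z_k\|_0\le2\rho^{m-k}$, we obtain
$$\rho^{j-m}\|z_j\|_0\le2q^{k-j},\qquad j\le k.\tag{3.7}$$

Write $d_j=\|c_j-c_j'\|_0$ and $b_j=\|r_j(c)-r_j(c')\|_0$. We claim that $d_j\le4q^{k-j}$ for $j\le k$. Assume this for all smaller indices. Since $Rq/(1-q)\le1$, inequality (3.6) gives
$$b_j\le(\Lambda+1)d_j+4q^{k-j}.$$
By (3.7),
$$d_j\le2q^{k-j}+\tau b_j\le3q^{k-j}+d_j/4,$$
which proves the claim. It follows that $\tau b_j\le q^{k-j}$ for $j\le k$. Therefore
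$$p(z)\le p(x-x')+\tau\sum_{j\le k}b_j+\tau b_k\le p(x-x')+3.\qquad\square$$

An iterated limit may depend on the order of its variables. To use Lemma 2.2, we must therefore force active indices to occur in a prescribed order.

**Proposition 3.3.** *For each $n$ there are $m$ and $R$ with the following property. Given disjoint infinite sets $I_1,\dots,I_n\subset\mathbb N$, there is a triangular system with parameters $(m,R)$ and blocks in $\bigcup I_l$ that has, at every $c$, active indices $i_1<\dots<i_n$ with $i_l\in I_l$.*

*Proof.* At stage $l$ we split $I_l$ into $256^{l-1}$ infinite blocks, listed after the blocks of all earlier stages. At stage $1$ use $G_{I_1}$.

Suppose stage $l$ has been constructed and always has an active index. Put $M=256^l$. Let $r$ be the sum of the vectors $r_k(c)$ belonging to stage $l$, and let $r^*$ be the decreasing rearrangement of $|r|$. Since $\|r\|_1\le M/128$, we have $r^*_{M+1}\le1/128$. For $k\le M$, put
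$$\theta_k=\min\{1,\,128M(r_k^*-r_{k+1}^*)\}.$$
If $\theta_k>0$, the set $A_k$ of positions of the $k$ largest entries of $|r|$ is well defined. On the $k$-th block $\Gamma$ of stage $l+1$, whose variable we call $v$, use the mapping
$$\theta_k\,G_{\Gamma\cap(\max A_k,\infty)}v,$$
interpreted as $0$ when $\theta_k=0$.

We check (3.6) for two states, marking the second with primes. If $A_k=A_k'$, or if one of $\theta_k,\theta_k'$ vanishes, the values differ in $\ell_1$ by at most
$$\Lambda\|v-v'\|_\infty+256M\|r-r'\|_\infty.$$
Otherwise choose $i\in A_k\setminus A_k'$ and $j\in A_k'\setminus A_k$. The values then differ by at most
$$\theta_k+\theta_k'\le128M\big(|r(i)|-|r(j)|+|r'(j)|-|r'(i)|\big)\le256M\|r-r'\|_\infty.$$
By induction, $r$ is Lipschitzian in the earlier variables for the supremum norms, with a constant depending only on $l$. So (3.6) holds with $R$ depending only on $n$.

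Let $k_0\ge1$ be the number of active indices at stage $l$. Then $k_0\le M$ and $r^*_{k_0}-r^*_{M+1}\ge1/128$. Hence $\theta_k=1$ for some $k\in[k_0,M]$, and $A_k$ contains all those active indices. By Lemma 2.6, stage $l+1$ has an active index larger than all of them. □

For a normalized sequence $(e_i)$ in $X$, put
$$\varphi(n)=\lim_{k\to\infty}\inf\Big\{\big\|\sum\nolimits_{i\in S}e_i\big\|:\ \#S=n,\ \min S\ge k\Big\}.$$

**Theorem 3.2.** *If $X$ contains a normalized unconditional basic sequence with function $\varphi$, then $X$ has an equivalent renorming $Y$ such that*
$$\Delta_Y(4^n)\ge\frac\kappa{10}\varphi(n),\quad\forall n\ge1.$$
*If in addition $\inf_n\varphi(n)/\beta_X(n)>0$, then $\Delta_Y(4^n)$ lies between two positive multiples of $\beta_X(n)$.*

*Proof.* Put $\|z\|_0=\sup_S\|P_Sz\|$. This norm dominates the given norm on the span and is equivalent to it.

For each $n$, take a product system with $n$ blocks. Use disjoint index sets for different $n$, placed so far out that $\|1_S\|\ge\varphi(n)/2$ for every $n$-element subset $S$ of the $n$-th index set. Let $p_n$ be the seminorms from Proposition 3.2, and put
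$$\|z\|_Y=\max\{\|z\|,\ \sup\nolimits_np_n(z)\}.\tag{3.8}$$
This is an equivalent norm, because $p_n\le2\|\cdot\|_0$. It equals $p_n$ on vectors supported in the $n$-th system. The corresponding mapping therefore has defect $3$ and minimal displacement at least $\kappa\varphi(n)/2$, on a set of diameter at most $2\cdot4^n$.

Remark 2.1 gives the lower bound. The last assertion follows from Theorem 3.1 and Lemma 2.1 c). □

**Proposition 3.4.** *If $\beta_X$ is unbounded and $X$ has no $\ell_1$ spreading model, then some equivalent renorming of $X$ is not displacement stable.*

*Proof.* For each $L\in\mathbb N$, Lemma 2.2 gives a finite list of null ultrafilters on the sphere with $\lim\|\sum u_j\|>L+1$. Concatenate these lists into $\mathcal U_1,\mathcal U_2,\dots$ and apply Lemma 2.3. The norm
$$\|z\|_0=\sup_{S\text{ short}}\|P_Sz\|\le3\|z\|$$
satisfies the assumptions of Proposition 3.2.

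Let $\|t\|_{(l)}=\lim_{(\mathcal U_l,\dots,\mathcal U_l)}\|\sum t_ju_j\|$, and let $\psi_l(M)$ be its value on a sequence of $M$ ones. This norm is invariant under shifts and does not increase under deletion. Thus $\psi_l$ is nondecreasing and subadditive, and $\psi_l(M)/M$ has a limit $\theta$.

We claim that $\theta=0$. If $t\ge0$ has length $k$, the sum of $M+k$ consecutive shifts of $t$ has at least $M$ coordinates equal to $\|t\|_1$. Hence $(M+k)\|t\|_{(l)}\ge\psi_l(M)\|t\|_1$. Letting $M\to\infty$ and splitting by signs gives $\|t\|_{(l)}\ge\theta\|t\|_1/2$ for all $t$. If $\theta>0$, then by (2.2) a tail of $(e_i)_{\lambda(i)=l}$ generates an $\ell_1$ spreading model. This proves the claim.

Fix $L$, and let $l_1<\dots<l_n$ be the positions of its list. Take $(m,R)$ from Proposition 3.3 and put $B=(4+2R)^m$. Choose an integer $M\ge l_n$ such that
$$\frac BM\sum_{j\le n}\big(2\psi_{l_j}(M)+1\big)\le1.$$
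Put $I_j=\{i\ge M:\lambda(i)=l_j\}$. Every subset of $\bigcup I_j$ with at most $M$ elements is short. We next show that
$$\|z\|\le\|z\|_0+1\quad\text{if }\operatorname{supp}z\subset\textstyle\bigcup I_j\text{ and }\|z\|_1\le B.\tag{3.9}$$
The coordinates of modulus greater than $B/M$ form a short set and contribute at most $\|z\|_0$. On each $I_j$, the remainder is a convex combination of vectors $(B/M)\sum_{i\in S}\pm e_i$ with $S\subset I_j$ and $\#S\le M$. By (2.2), each has norm at most $(B/M)(2\psi_{l_j}(M)+1)$. This proves (3.9).

Apply Propositions 3.3 and 3.2 to $I_1,\dots,I_n$, obtaining $p_L$ and $T_L$. Different values of $L$ use disjoint index sets. Define $\|\cdot\|_Y$ as in (3.8), so that $\|\cdot\|\le\|\cdot\|_Y\le6\|\cdot\|$. By (3.9),
$$\|T_Lx-T_Lx'\|_Y\le p_L(T_Lx-T_Lx')+1\le\|x-x'\|_Y+4.$$
At every $x$ there is a short set $S=\{i_1<\dots<i_n\}$ of active indices with $i_j\in I_j$. By (2.2), $\|1_S\|_0\ge L$, so $d(T_L)\ge\kappa L$ in the new norm. Since $L$ is arbitrary, Remark 2.1 gives $\Delta_Y(\infty)=\infty$. □

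**Proposition 3.5.** *Suppose a normalized weakly null sequence in $X$ generates an $\ell_1$ spreading model with constant $\theta$. For every integer $s\ge1$, there is a renorming $Y$ with*
$$d_{BM}(X,Y)\le97s,\qquad\Delta_Y(\infty)\ge\frac\kappa5(\theta2^s-1).$$

*Proof.* Pass to a basic subsequence with basis constant at most $2$, so that $\|z\|_\infty\le4\|z\|$. Apply Lemma 2.4 successively with $t=2^{-1},\dots,2^{-s}$ and $\varepsilon=1/4$. Its conclusion, like the spreading estimate, passes to subsequences.

For one of these $t$ and $f\in B_{X^*}$, take $F=\{i:f(e_i)>t,\ z(i)>0\}$. Evaluating the resulting $g$ at $z$ gives
$$\frac t2\sum_{i\in F}z(i)\le\|z\|+\tfrac14\|z\|_\infty\le2\|z\|.$$
The four choices of signs for $f$ and $z$ give $t\sum_{|f(e_i)|>t}|z(i)|\le16\|z\|$. Summing over dyadic ranges of $|f(e_i)|$, we get
$$\|z\|_0:=\sup_{f\in B_{X^*}}\sum_{|f(e_i)|>2^{-s}}|f(e_i)z(i)|\le32s\|z\|.$$
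This norm satisfies the assumptions of Proposition 3.2. The seminorm
$$\nu(z)=\sup_{f\in B_{X^*}}\Big|\sum_{|f(e_i)|\le2^{-s}}f(e_i)z(i)\Big|$$
satisfies
$$\|z\|\le\|z\|_0+\nu(z),\qquad\nu(z)\le\|z\|+\|z\|_0,\qquad\nu(z)\le2^{-s}\|z\|_1.$$

Take a product system with $m=2^s$ blocks, all contained in $[m,\infty)$. On its span put $\|z\|_Y=p(z)+\nu(z)$. Then $\|z\|\le\|z\|_Y\le97s\|z\|$. Proposition 3.2 ii) gives $\nu(Tx-Tx')\le\nu(x-x')+1$, so $T$ has defect $4$ in this norm. A set $S$ of $m$ active indices satisfies $\|1_S\|_0\ge\|1_S\|-1\ge\theta m-1$. Proposition 3.2 iii) and Remark 2.1 give the result. □

We can now prove the characterization.

**Theorem 3.3.** *For every real Banach space $X$, the following are equivalent:*

i) *$X$ has summable Szlenk index, that is, $\sup_n\beta_X(n)<\infty$;*

ii) *there is $K$ such that $\Delta_Y(\infty)\le Kd_{BM}(X,Y)$ for every $Y$ isomorphic to $X$.*

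*Suppose in addition that*

(H) *$X$ has no $\ell_1$ spreading model, or some unconditional basic sequence in $X$ generates one.*

*Then they are also equivalent to:*

iii) *$X$ is displacement stable in every equivalent norm.*

*Proof.* Theorem 3.1 and Lemma 2.1 c) give i) ⇒ ii), with $K=3+30\sup_n\beta_X(n)$. Clearly ii) ⇒ iii). Now assume that i) fails.

Case 1. $X$ has no $\ell_1$ spreading model. Then iii) fails by Proposition 3.4.

Case 2. An unconditional basic sequence generates an $\ell_1$ spreading model. After normalization, its function $\varphi$ grows linearly. Then iii) fails by Theorem 3.2.

Case 3. Condition (H) fails. Then some sequence $(x_i)$ generates an $\ell_1$ spreading model, but $X$ contains no copy of $\ell_1$. By Rosenthal's theorem [15], every bounded sequence in such a space has a weakly Cauchy subsequence. So we may assume $(x_i)$ is weakly Cauchy. The normalized differences $x_{2i}-x_{2i+1}$ are weakly null and still generate an $\ell_1$ spreading model. Letting $s\to\infty$ in Proposition 3.5 shows that ii) fails. □

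**Remark 3.1.**

i) Condition (H) holds for spaces of nontrivial type, in particular for superreflexive spaces, and for all spaces containing $\ell_1$. It also holds for subspaces of spaces with an unconditional basis. There the weakly null sequence of Case 3 would have an unconditional subsequence.

ii) We do not know whether iii) implies i) without (H). Nor do we claim that Theorem 3.1 has optimal order in every space. Our lower bounds concern suitable equivalent norms, which need not be the given one.

## 4. Applications

**4.1. Escape rates on unbounded sets.** Kohlberg and Neyman [10] proved that $\|T^mu\|/m\to d(T)$ for nonexpansive mappings. Their argument extends to mappings with a defect, with an error proportional to the defect, precisely in displacement stable spaces.

**Theorem 4.1.** *Suppose $K=\Delta_X(\infty)<\infty$. Let $C\subset X$ be closed and convex, possibly unbounded, and let $T:C\to C$ have defect $a$. Then, for every $u\in C$,*
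$$d(T)-(2K+1)a\le\inf_{m\ge1}\frac{\|T^mu-u\|}m\le\limsup_{m\to\infty}\frac{\|T^mu-u\|}m\le d(T)+a.$$
*Conversely, if the first inequality holds for all such $C,T,a,u$ with some constant in place of $2K+1$, then $X$ is displacement stable.*

*Proof.* For every $x\in C$ we have $\|T^{m+1}u-x\|\le\|T^mu-x\|+a+\|Tx-x\|$. This gives the last inequality.

For $0<t<1$, the mapping $T_t=tu+(1-t)T$ has defect $a$. It preserves the intersection of $C$ with a sufficiently large ball about $u$. Given $K'>K$, we can therefore choose $x$ with $\|x-T_tx\|\le K'a$. Then $t\|u-Tx\|\ge d(T)-K'a$. For $y\in C$,
$$\begin{aligned}\|Ty-Tx\|&\le(1-t)\|y-Tx\|+t\|y-u\|+(K'+1)a\\&\le\|y-Tx\|-d(T)+(2K'+1)a+2t\|y-u\|.\end{aligned}$$
Summing over $y=u,Tu,\dots,T^{m-1}u$ yields
$$\|T^mu-u\|\ge m\big(d(T)-(2K'+1)a\big)-2t\sum_{i<m}\|T^iu-u\|.$$
Let $t\to0$ and $K'\to K$. The converse follows because the infimum is zero when $C$ is bounded. □

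**4.2. Sequences of nearly nonexpansive mappings.** Theorems 3.1 and 4.1 give approximate fixed points without assuming exact fixed points, continuity or a bounded domain.

**Corollary 4.1.** *Let $X$ have summable Szlenk index, and put $b=\sup_n\beta_X(n)$. Let $\{T_n\}$ be a sequence of nearly nonexpansive self-mappings of a closed convex set $C\subset X$ with respect to $\{a_n\}\subset(0,1)$. If each $T_n$ has a bounded orbit, then there are $x_n\in C$ with*
$$\|x_n-T_nx_n\|\le(8+60b)a_n,\quad\forall n.$$

In a space that is not displacement stable, rescaling gives bounded closed convex sets $C_n$ and mappings $T_n:C_n\to C_n$ with defects $a_n\to0$ but $d(T_n)\ge1$.

## 5. Examples

Suppose $X$ has a basis or a finite-dimensional decomposition. The first player in (2.1) can force the vectors $u_j$ to be arbitrarily close to successive blocks, starting as late as desired. Thus any bound for sums of $n$ such blocks in $B_X$ also bounds $\beta_X(n)$.

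**Example 5.1.** We have $\beta_{c_0}(n)\le1$. Hence every self-mapping with defect $a$ of any nonempty bounded closed convex subset of $c_0$ satisfies $d(T)\le33a$.

Tsirelson's original reflexive space [17] satisfies $\|u_1+\dots+u_n\|\le2\max_j\|u_j\|$ for successive blocks starting after $n$. There we get $d(T)\le63a$.

**Example 5.2.** Let $M(0)=0$, $M(t)=e^{2-2/t}$ for $0<t\le1$, and $M(t)=2t-1$ for $t\ge1$. Let $h_M$ be the closure of $c_{00}$ in the Orlicz sequence space with the Luxemburg norm.

For $0\le t\le1$ and $r=1+\frac12\ln n$, we have $M(t/r)\le M(t)/n$. Thus $n$ disjointly supported vectors in the unit ball have a sum of norm at most $r$. Equality holds for $n$ basis vectors. Theorems 3.1 and 3.2 therefore give matching bounds of order $\ln n$.

**Example 5.3.** Let $X=(\sum_kE_k)_{\ell_p}$, where $1\le p<\infty$ and the $E_k$ are arbitrary nonzero finite-dimensional spaces. Then $\beta_X(n)\le n^{1/p}$. Choosing one unit vector from each $E_k$ gives $\varphi(n)=n^{1/p}$. The resulting order does not depend on the geometry of the summands.

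In Table 1, the listed order as $t\to\infty$ bounds $\Delta_Y(t)$ for every equivalent renorming $Y$, and it is attained by at least one.

| Space | Order |
|---|---|
| $c_0$; Tsirelson's original space | $1$ |
| $h_M$ of Example 5.2 | $\ln\ln t$ |
| $(\sum_kE_k)_{\ell_p}$ of Example 5.3 | $(\ln t)^{1/p}$ |
| Any space containing $\ell_1$ | $\ln t$ |

TABLE 1. Worst-case ratio $d(T)/a$ on sets of diameter at most $ta$.
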